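# Dynamic Pricing When Demand Can Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a monopolist who prices a product to $T$ customers whose willingness-to-pay distribution has a known shape but unknown location and scale. For smooth demand with purchase probabilities bounded away from zero and one, the optimal regret is known to be of order $\sqrt T$. We ask what changes when the seller may quote prices at which almost nobody buys. For every shape that is regular near the optimal price and near the ends of the pricing interval, we show that the minimax regret is of order
$$\int_0^1 \min\{Tu^2,\ \omega(u)^{-2}\}\,\frac{du}{u},$$
where $\omega$ is the modulus of continuity of the demand curve on the arcsine scale. In particular, linear demand has minimax regret $\Theta(T^{1/3})$ once the choke price is feasible. The regret is of order $\sqrt T$ exactly when $\omega(u)=\mathcal O(u)$, and of order $\log T$ exactly when demand has a jump. For families with $n$ parameters and isolated singularities, we show that the regret is determined by the $(n-1)$-th strongest singularity.

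## 1. Introduction

Consider a retailer who knows that the purchase probability at price $p$ is $(a-bp)^+$, but knows neither $a$ nor $b$. Sales near the optimal price cost her little and reveal one point of the demand curve. To find a second point she must experiment at a poor price. With $N$ experiments she learns that point to accuracy $N^{-1/2}$, so over $T$ customers she loses about $N+T/N$. This is the origin of the $\sqrt T$ regret established by Broder and Rusmevichientong (2012).

Their first assumption is that purchase probabilities stay away from zero and one. It looks harmless, since a price at which nobody buys earns nothing. But at distance $u$ below the *choke price* $a/b$, a sale occurs with probability of order $u$, and a single sale proves that the choke price is higher. About $1/u$ customers should therefore locate the choke price to within $u$, rather than $1/u^2$. This suggests a loss of $N+T/N^2$, which can be made of order $T^{1/3}$.

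Two questions follow. Does it really pay to quote prices that almost every customer rejects? More generally, how does the regret depend on the shape of demand far from the optimal price? We answer both questions up to constant factors. A part of the demand curve that has no effect on the optimal price, or on revenue near it, can move the regret from $\log T$ all the way to $\sqrt T$.

### 1.1 The Model

A *problem class* consists of a pricing interval $\mathcal P=[p_{min},p_{max}]\subset\mathbb R_+$, a compact convex set $\mathcal Z\subset\mathbb R^n$ with $n\ge2$, and a non-increasing *shape* $G:\mathbb R\to[0,1]$. The demand curve with parameter $\mathbf z\in\mathcal Z$ is
$$d(p;\mathbf z)=G(x(p;\mathbf z)),\qquad x(p;\mathbf z)=z_1+z_2p+\dots+z_np^{n-1}.$$
We call $x(p;\mathbf z)$ the *index*. For $n=2$, willingness-to-pay belongs to a location-scale family, as it does under logit, linear and exponential demand. The shape need not be continuous.

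The seller knows the class but not $\mathbf z$. In period $t$, a policy $\psi$ chooses $P_t\in\mathcal P$ from past observations, possibly at random. It then observes $Y_t\in\{0,1\}$, which equals one with conditional probability $d(P_t;\mathbf z)$. Let $r(p;\mathbf z)=p\,d(p;\mathbf z)$ be the revenue, $p^*(\mathbf z)$ its maximizer, and $g(p;\mathbf z)=r(p^*(\mathbf z);\mathbf z)-r(p;\mathbf z)$. Define
$$\mathrm{Regret}(\mathbf z,T,\psi)=\sum_{t=1}^T\mathbb E_{\mathbf z}[g(P_t;\mathbf z)],\qquad R^*(T)=\inf_\psi\sup_{\mathbf z\in\mathcal Z}\mathrm{Regret}(\mathbf z,T,\psi).$$

Let $\mathcal X=\{x(p;\mathbf z):p\in\mathcal P,\ \mathbf z\in\mathcal Z\}$, a compact interval. We measure demand on the arcsine scale by setting
$$\varphi=\arccos\sqrt G,\qquad \omega(u)=\sup\{|\varphi(x)-\varphi(x')|: x,x'\in\mathcal X,\ |x-x'|\le u\}.$$
The function $\varphi$ is non-decreasing. Where $G$ is differentiable and lies in $(0,1)$, the quantity $4\varphi'^2=G'^2/(G(1-G))$ is the Fisher information that one purchase decision carries about the index.

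### 1.2 Literature Review

The closest work is Broder and Rusmevichientong (2012), who prove that the regret is $\Theta(\sqrt T)$ for general smooth families and $\Theta(\log T)$ for well-separated ones. Related $\sqrt T$ lower bounds appear in Kleinberg and Leighton (2003), in Keskin and Zeevi (2014) for linear demand with additive noise, and in Xu and Wang (2021) for Gaussian valuations of unknown variance. Our results do not contradict these bounds, which concern regular statistical models. We borrow the device of pivoting demand curves around an uninformative price from this literature; see also Harrison et al. (2012).

Known ways to beat $\sqrt T$ give the seller something extra. Examples are a known point of the curve (Keskin and Zeevi, 2014), offline data (Bu et al., 2022), and a known noise scale (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021). Dai et al. (2026) obtain $\tilde{\mathcal O}(T^{1/3})$ for monotone hazard rates by replacing posted prices with menus. Our seller posts single prices and has no prior data. Jumps in demand are studied by den Boer and Keskin (2020), where they are an additional feature to be estimated. Here they are a source of information.

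It is classical that support endpoints can be estimated unusually fast (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003). Hellinger moduli are used to describe estimation rates by Donoho and Liu (1991) and Compton and Valiant (2025), and Lin et al. (2019) study experimental design for nonregular models.

Our policy uses the backtracking idea of noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007), in a form close to the zooming of Brockett and Liberzon (2000). The analysis of a single block of scales in our lower bound is a capacity argument of the kind used for noisy search (Burnashev and Zigangirov, 1974; Gretta and Price, 2023). In those estimation and search problems all observations cost the same. In pricing, one direction of the parameter can be learned almost for free, while the others must be paid for.

### 1.3 Contributions and Organization

Section 2 states our assumptions. Section 3 determines $R^*(T)$ for two parameters and an arbitrary shape. The lower bound (Theorem 3.1) and upper bound (Theorem 3.6) match at every horizon, with constants that do not depend on how irregular the shape is. The policy does not need to know $T$.

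Section 4 treats $n$ parameters. The optimal price supplies one equation for $\mathbf z$ and each singularity supplies another, so the $(n-1)$-th strongest singularity sets the rate.

Section 5 computes examples. In particular, the family used by Broder and Rusmevichientong to prove their $\Omega(\sqrt T)$ bound has regret $\Theta(T^{1/3})$ on a wider pricing interval. To our knowledge, even the $T^{1/3}$ rate for linear demand is new.

## 2. Assumptions and Examples

Write $x^*(\mathbf z)=x(p^*(\mathbf z);\mathbf z)$. The following assumption is in force throughout.

**Assumption 1** (Local Regularity). There are constants $\kappa\in(0,1]$ and $\Lambda\ge1$ such that, for all $\mathbf z\in\mathcal Z$:

(a) $\Lambda^{-1}\le\partial x(p;\mathbf z)/\partial p\le\Lambda$ on $\mathcal P$.

(b) The maximizer $p^*(\mathbf z)$ exists and is $\Lambda$-Lipschitz in $\mathbf z$, and $\Lambda^{-1}(p-p^*(\mathbf z))^2\le g(p;\mathbf z)\le\Lambda(p-p^*(\mathbf z))^2$ on $\mathcal P$.

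(c) The closed $\kappa$-neighborhood of $x^*(\mathbf z)$ lies in $x(\mathcal P;\mathbf z)$. On it, $\varphi$ is twice continuously differentiable and $\Lambda^{-1}\le\varphi'\le\Lambda$.

(d) The function $\varphi$ is $\Lambda$-Lipschitz on each of the closed $\kappa$-neighborhoods of $x(p_{min};\mathbf z)$ and $x(p_{max};\mathbf z)$.

Parts (b) and (c) describe an ordinary interior optimum. Part (d) ensures that the seller can reach the irregular parts of the shape. Indeed, call $\xi\in\mathcal X$ *accessible* if, for every $\mathbf z$, it is at distance at least $\kappa/2$ from $x^*(\mathbf z)$, $x(p_{min};\mathbf z)$ and $x(p_{max};\mathbf z)$. Such a point lies in $x(\mathcal P;\mathbf z)$ for some $\mathbf z$, and the endpoints of this interval never cross it. Since $\mathcal Z$ is connected, its $\kappa/2$-neighborhood lies in $x(\mathcal P;\mathbf z)$ for every $\mathbf z$.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They depend only on $\mathcal P,\mathcal Z,\kappa,\Lambda$ and the constants in the hypotheses of the statement at hand.

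**Example 2.1** (Linear Demand with an Arbitrary Top Decile). Let $\mathcal P=[0,5/4]$ and $x=1-a+bp$, with $(a,b)\in[2/3,3/4]\times[3/4,1]$. Let $G_{lin}(x)=\min\{1,(1-x)^+\}$, which gives the demand $(a-bp)^+$. Let $G$ be any shape that agrees with $G_{lin}$ outside $(9/10,1]$.

Then $p^*=a/(2b)$ and $x^*=1-a/2\le2/3$. Where $x\le9/10$, we have $g=b(p-p^*)^2$. Elsewhere the revenue is at most $a/(10b)$, which is at most $3/5$ of the optimum. Thus Assumption 1 holds with $\kappa=1/8$ and a single $\Lambda$ for all these shapes.

**Example 2.2** (Price-Insensitive Customers). With the same $\mathcal P$ and $\mathcal Z$, let $G=\epsilon+(1-2\epsilon)G_{lin}$, where $0\le\epsilon\le1/20$. A fraction $\epsilon$ of customers always buys, and a fraction $\epsilon$ never does. Revenue is quadratic below $a/b$, with maximum at least $1/10$, and is at most $1/16$ above $a/b$. Assumption 1 holds uniformly in $\epsilon$.

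**Example 2.3** (Polynomial Demand). Let $G=G_{lin}$, and let $\mathcal Z\subset\mathbb R^n$ be a sufficiently small ball around the coefficients of $p-1/2$. At the center, willingness-to-pay is uniform on $[1/2,3/2]$ and $p^*=3/4$. Assumption 1 holds both for $\mathcal P=[0,2]$ and for $\mathcal P=[5/8,2]$.

The next lemma collects standard facts that explain the arcsine scale. They hold even for probabilities equal to zero or one. A proof is in Appendix C.

**Lemma 2.4** (Bernoulli Estimates). *Let $f(q)=\arccos\sqrt q$.*

*(a) If $\bar q=(q+q')/2$, then $(q-q')^2\le4\bar q(1-\bar q)(f(q)-f(q'))^2$.*

*(b) Suppose that, given $U$, the variable $Y$ is Bernoulli with mean $q(U)$. If $f(q(U))$ lies in an interval of length $h$, then the mutual information of $U$ and $Y$ is at most $h^2$.*

*(c) If $\hat q$ is the average of $N$ independent Bernoulli$(q)$ variables, then $\Pr\{|f(\hat q)-f(q)|\ge h\}\le2e^{-Nh^2}$.*

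We will work with dyadic scales. A *weight sequence* satisfies $w_0=1$ and $w_k\le w_{k+1}\le4w_k$. One should think of $w_k$ as the cost of learning the $k$-th binary digit of the parameter. Define
$$K=\min\{k\ge0:4^kw_k\ge T\},\qquad S(T)=\sum_{k=0}^Kw_k.$$
Then
$$T\le4^Kw_K\le16T,\qquad S(T)\asymp\sum_{k\ge0}\min\{T4^{-k},w_k\}.\tag{1}$$
Indeed, the terms with $k<K$ equal $w_k$, and the remaining terms sum to $\frac43T4^{-K}\asymp w_K$.

## 3. The Two-Parameter Case

The theorems of this section concern $n=2$. We state the lemmas for any $n$ and any weight sequence, since Section 4 uses them again.

The modulus $\omega$ is non-decreasing and subadditive, and $\kappa/\Lambda\le\omega(1)\le\pi/2$. Hence
$$w_k=\omega(1)^2/\omega(2^{-k})^2\tag{2}$$
is a weight sequence. By (1), it satisfies
$$S(T)\asymp\mathcal I(T):=\int_0^1\min\{Tu^2,\omega(u)^{-2}\}\,\frac{du}u.$$

### 3.1 A Lower Bound for the Two-Parameter Case

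**Theorem 3.1** (Two-Parameter Lower Bound). *If $n=2$ and $\mathcal Z$ has nonempty interior, then $R^*(T)\ge c\,\mathcal I(T)$ for all $T\ge1$. The constant depends only on $\mathcal P,\mathcal Z,\kappa,\Lambda$.*

We use a curve of parameters along which demand continually pivots around its own optimal price. Near-optimal prices then say little about the position on the curve. For a curve $\mathbf z(\theta)$, we write $x_\theta(p)$, $d_\theta(p)$, $g_\theta(p)$ and $p^*_\theta$ for the corresponding quantities.

**Definition 3.2** (Hard Curve). A continuous curve $\mathbf z:[0,1]\to\mathcal Z$ is *hard* for $(w_k)$ if $\mathcal P$ can be divided into *near* and *far* prices so that, for all $\theta,\theta'$:

(H1) $|p^*_\theta-p^*_{\theta'}|\ge c|\theta-\theta'|$.

(H2) For near $p$, we have $d_\theta(p)\in[c,1-c]$ and $(d_\theta(p)-d_{\theta'}(p))^2\le C(\theta-\theta')^2(g_\theta(p)+g_{\theta'}(p))$.

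(H3) For far $p$, we have $g_\theta(p)\ge c$, and $\theta\mapsto\varphi(x_\theta(p))$ is monotone.

(H4) For far $p$ and $|\theta-\theta'|\le2^{-k}$, we have $(\varphi(x_\theta(p))-\varphi(x_{\theta'}(p)))^2\le C/w_k$.

The following three lemmas are proved in Appendix A. The first constructs the curve, and allows us to hold the index fixed at $J$ chosen prices.

**Lemma 3.3** (Pivoting). *Fix an interior point $\mathbf z^\circ$ of $\mathcal Z$. Let $q_1,\dots,q_J\in\mathcal P$, with $0\le J\le n-2$, be at distance at least $\kappa/\Lambda$ from $p^*(\mathbf z^\circ)$. For a small constant $\eta>0$, there is a curve with $\mathbf z(0)=\mathbf z^\circ$ and*
$$\frac{\partial}{\partial\theta}x_\theta(p)=\eta\,(p-p_\theta^*)\prod_{i=1}^J(p-q_i)\quad\text{for all }p.\tag{3}$$
*It satisfies (H1)–(H3), and $|\partial x_\theta(p)/\partial\theta|\le1$ on $\mathcal P$.*

The second is a form of the usual two-hypothesis bound that tolerates vanishing demand.

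**Lemma 3.4** (One Scale is Costly). *Suppose that $\mathbf z,\mathbf z'\in\mathcal Z$ and $a,w>0$ satisfy, for every $p\in\mathcal P$,*
$$g(p;\mathbf z)+g(p;\mathbf z')\ge\max\big\{a,\ w\,(\varphi(x(p;\mathbf z))-\varphi(x(p;\mathbf z')))^2\big\}.$$
*Then $R^*(T)\ge\min\{Ta,w\}/16$.*

Two hypotheses account only for the last term of $S(T)$. When the weights grow slowly, that term is a small part of the sum. The third lemma shows that the seller cannot learn the digits in parallel.

**Lemma 3.5** (The Costs of the Scales Add). *If there is a hard curve for $(w_k)$, then $R^*(T)\ge c\,S(T)$ for all $T\ge1$.*

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $J=0$. Since $|x_\theta(p)-x_{\theta'}(p)|\le|\theta-\theta'|$, condition (H4) holds for the weights (2). Lemma 3.5 gives the result. □

### 3.2 A Matching Upper Bound

Our policy, BRACKET-CYCLE, tests candidate parameters at the optimal price and at places where $\varphi$ is steep. We first state its guarantee.

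**Theorem 3.6** (Two-Parameter Upper Bound). *If $n=2$, then BRACKET-CYCLE with the weights (2) has regret at most $C\,\mathcal I(T)$ for all $\mathbf z\in\mathcal Z$ and $T\ge1$. The constant depends only on $\mathcal P,\mathcal Z,\kappa,\Lambda$.*

We say that the class is *steep* for $(w_k)$ if there is a constant $\lambda\in(0,\kappa]$ with the following property. For every $\mathbf y\in\mathcal Z$ and every $\delta=2^{-j}\le\lambda/6$, there are *test points* $\xi_0=x^*(\mathbf y),\xi_1,\dots,\xi_{n-1}$ that are at least $\lambda$ apart, whose $\lambda$-neighborhoods lie in $x(\mathcal P;\mathbf y)$, and which satisfy
$$\varphi(\xi_i+\delta)-\varphi(\xi_i)\ge\lambda/\sqrt{w_j},\qquad1\le i\le n-1.$$

A *bracket test* of $\mathbf y$ at $\xi$, with width $\delta$ and size $N$, uses the prices $q^-$ and $q^+$ defined by
$$x(q^-;\mathbf y)=\xi-\delta,\qquad x(q^+;\mathbf y)=\xi+2\delta.$$
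It offers each price to $N$ customers. Let $\hat\varphi^\pm$ be the two purchase frequencies, transformed by $\arccos\sqrt{\cdot}$. The candidate *passes* if
$$\hat\varphi^-<\tfrac12\big(\varphi(\xi)+\varphi(\xi+\delta)\big)<\hat\varphi^+.$$

The policy uses the following constants. Choose $L$ so that $|x(p;\mathbf v)|\le L\|\mathbf v\|$ for all $p\in\mathcal P$ and $\mathbf v\in\mathbb R^n$. By Lagrange interpolation, there is a constant $B$ such that
$$\|\mathbf v\|\le B\max_i|x(p_i;\mathbf v)|\tag{4}$$
whenever $p_0,\dots,p_{n-1}\in\mathcal P$ are at least $\lambda/(2\Lambda)$ apart. Let $D=1+\operatorname{diam}\mathcal Z$, and let $j_0$ be the least integer with $2^{-j_0}\le\min\{\lambda/6,D/(4B)\}$. Put $u_k=D2^{-k}$ and $\delta_k=2^{-k-j_0}$. A further constant $\Gamma\ge1$ is fixed in Lemma 3.7.

> **Policy BRACKET-CYCLE**
>
> **Inputs:** A problem class that is steep for $(w_k)$.
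>
> **Initialization:** Set the level to $k=0$ and choose any center $\hat{\mathbf z}\in\mathcal Z$.
>
> **Description:** In each cycle, take as candidates a maximal $(\delta_k/L)$-separated subset of $\{\mathbf y\in\mathcal Z:\|\mathbf y-\hat{\mathbf z}\|\le u_k\}$. All tests have width $\delta_k$.
>
> - *Exploration Phase:* Test each candidate at its points $\xi_1,\dots,\xi_{n-1}$, with size $\lceil\Gamma w_k\rceil$.
> - *Exploitation Phase:* Test each candidate at its point $\xi_0$, with size $\lceil\Gamma4^kw_k\rceil$.
> - *Update:* If some candidate passes all its tests, make it the center and increase $k$ by one. Otherwise keep the center and replace $k$ by $\max\{k-1,0\}$.

For a cycle at level $k$, let $e=\|\mathbf z-\hat{\mathbf z}\|/u_k$ and $\bar e=\max\{1,e\}$, where $\mathbf z$ is the true parameter. The next lemma is proved in Appendix B.

**Lemma 3.7** (One Cycle). *For a sufficiently large constant $\Gamma$, the following hold conditionally on the past.*

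*(a) The regret of the cycle is at most $Cw_k\bar e^2$.*

*(b) With probability at least $599/600$, the cycle is successful. This means that every candidate passing all its tests is within $u_{k+1}$ of $\mathbf z$, and that some candidate passes all its tests if $e\le1$.*

The error probability is a constant, so mistakes will occur. The policy repairs them by returning to coarser levels, which avoids an extra logarithmic factor.

**Lemma 3.8** (All Cycles). *If the class is steep for $(w_k)$, then BRACKET-CYCLE has regret at most $C\,S(T)$ for all $\mathbf z$ and $T$.*

*Proof.* Stop when the level first equals $K+1$. This can happen only after a complete cycle at level $K$, which lasts at least $4^Kw_K\ge T$ periods. It therefore suffices to bound the regret before stopping. Define
$$\Psi=\sum_{j=k}^Kw_j+4w_ke^2\,\mathbf 1[e>1].$$
At level zero we always have $e\le1$, so initially $\Psi=S(T)$.

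If a successful cycle raises the level, the new value of $e$ is at most one. Thus $\Psi$ falls by at least $w_k\bar e^2$. If a successful cycle does not raise the level, then $e>1$ and $k\ge1$. In that case $e$ is halved, and $\Psi$ changes by at most
$$w_{k-1}+w_{k-1}e^2-4w_ke^2\le-w_k\bar e^2.$$

In any cycle, raising the level leaves a new value of $e$ of at most $2(e+1)\le4\bar e$, so $\Psi$ grows by at most $256w_k\bar e^2$. Otherwise it grows by at most $2w_k\bar e^2$. The conditional expected change of $\Psi$ is therefore at most
$$\left(-\tfrac{599}{600}+\tfrac{256}{600}\right)w_k\bar e^2\le-\tfrac12w_k\bar e^2.$$
Since $\Psi\ge0$, the expected sum of $w_k\bar e^2$ over the cycles before stopping is at most $2S(T)$. Lemma 3.7(a) completes the proof. □

*Proof of Theorem 3.6.* We verify steepness for the weights (2), with $\lambda=\kappa/(2\Lambda^3)$. Let $\delta=2^{-j}\le\lambda/6$.

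If $\omega(\delta)\le2\Lambda\delta$, take $\xi_1=x^*(\mathbf y)+\kappa/2$. By Assumption 1(c), $\varphi$ rises by at least $\delta/\Lambda\ge\omega(\delta)/(2\Lambda^2)$ on $[\xi_1,\xi_1+\delta]$.

Otherwise, choose $[\xi_1,\xi_1+\delta]\subset\mathcal X$ on which $\varphi$ rises by at least $\omega(\delta)/2>\Lambda\delta$. This segment lies in none of the neighborhoods of Assumption 1(c) and (d), so $\xi_1$ is accessible.

In both cases the rise is at least $\omega(1)/(2\Lambda^2\sqrt{w_j})\ge\lambda/\sqrt{w_j}$. Now apply Lemma 3.8. □

The two theorems identify exactly when the two familiar rates occur.

**Corollary 3.9** (The Extreme Rates). *Let $n=2$ and let $\mathcal Z$ have nonempty interior.*

*(a) If $\varphi$ is Lipschitz on $\mathcal X$, then $R^*(T)=\Theta(\sqrt T)$. Otherwise $R^*(T)=o(\sqrt T)$.*

*(b) If $G$ has a jump in $\mathcal X$, then $R^*(T)=\Theta(\log T)$. Otherwise $R^*(T)/\log T\to\infty$.*

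*Proof.* If $\varphi$ is Lipschitz, then $\omega(u)=\Theta(u)$, which gives $\mathcal I(T)=\Theta(\sqrt T)$. In general $\omega(v)\le\lceil v/u\rceil\omega(u)$, so $\liminf_{u\to0}\omega(u)/u\ge\sup_v\omega(v)/v$. If $\varphi$ is not Lipschitz, it follows that for each $\epsilon>0$ we have $\omega(u)^{-2}\le\epsilon u^{-2}$ near zero. Hence $\mathcal I(T)\le\sqrt{\epsilon T}+\mathcal O_\epsilon(1)$.

If $G$ has a jump, then $\omega=\Theta(1)$ and $\mathcal I(T)=\Theta(\log T)$. Otherwise $\omega(0+)=0$, and the minimum in the integral tends to infinity uniformly on $[T^{-1/4},T^{-1/8}]$. □

## 4. The Case of Many Parameters

With two parameters, one steep place on the demand curve is enough. With more parameters, the curve can move while the price at that place stays fixed. We now determine the regret when the irregularities of the shape are isolated.

**Assumption 2** (Isolated Singularities). There are distinct points $\zeta_1,\dots,\zeta_m\in\mathcal X$, with $m\ge0$, and *orders* $0\le\beta_1\le\dots\le\beta_m<1$ such that:

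(a) $\Lambda^{-1}u^{\beta_i}\le\varphi(\zeta_i+u)-\varphi(\zeta_i-u)\le\Lambda u^{\beta_i}$ for $0<u\le\kappa$.

(b) On the rest of $\mathcal X$, the function $\varphi$ is locally Lipschitz, and $\varphi'(x)\le\Lambda\big(1+\sum_i|x-\zeta_i|^{\beta_i-1}\big)$ almost everywhere.

A smaller order means a stronger singularity. A jump has order $0$, and a point where demand reaches zero or one linearly has order $1/2$. Since $\varphi$ is not Lipschitz around $\zeta_i$, each $\zeta_i$ is at distance at least $\kappa$ from $x^*(\mathbf z)$, $x(p_{min};\mathbf z)$ and $x(p_{max};\mathbf z)$. In particular it is accessible.

Let $\beta=\beta_{n-1}$ if $m\ge n-1$, and let $\beta=1$ otherwise. For the weights $w_k=4^{\beta k}$ and $T\ge2$,
$$S(T)\asymp\mathcal I_\beta(T):=\begin{cases}T^{\beta/(1+\beta)},&\beta>0,\\ \log T,&\beta=0.\end{cases}$$
In this section, constants may also depend on the $\zeta_i$ and $\beta_i$.

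### 4.1 A Lower Bound

**Theorem 4.1** (Many-Parameter Lower Bound). *Under Assumption 2, if $\mathcal Z\subset\mathbb R^n$ has nonempty interior, then $R^*(T)\ge c\,\mathcal I_\beta(T)$ for all $T\ge2$.*

The idea is to spend $n-2$ degrees of freedom on holding the strongest singularities still.

*Proof.* Fix an interior point $\mathbf z^\circ$ and put $J=\min\{m,n-2\}$. For $i\le J$, define $q_i$ by $x(q_i;\mathbf z^\circ)=\zeta_i$. Then $|q_i-p^*(\mathbf z^\circ)|\ge\kappa/\Lambda$. Lemma 3.3 gives a curve with $x_\theta(q_i)=\zeta_i$ for all $\theta$. By Lemma 3.5, it remains to verify (H4).

Condition (H4) is trivial if $\beta=0$ or if $p$ is one of the $q_i$. Otherwise, let $\theta$ range over an interval of length $u\le1$, and let $W$ be the interval swept by $x_\theta(p)$. Its length is at most $u$.

For $i\le J$, equation (3) shows that $W$ has length at most $Cu|p-q_i|$. By Assumption 1(a), it is at distance at least $|p-q_i|/\Lambda$ from $\zeta_i$. Thus
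$$\int_W|x-\zeta_i|^{\beta_i-1}dx\le Cu|p-q_i|^{\beta_i}\le Cu.$$
For $i>J$, we have $\beta_i\ge\beta>0$. Then $\varphi$ is continuous at $\zeta_i$, and the same integral is at most $Cu^\beta$.

It follows that $\varphi$ is absolutely continuous on $W$, and by Assumption 2(b) it varies there by at most $Cu^\beta$. This is (H4). □

### 4.2 A Matching Upper Bound

**Theorem 4.2** (Many-Parameter Upper Bound). *Under Assumption 2, BRACKET-CYCLE with $w_k=4^{\beta k}$ has regret at most $C\,\mathcal I_\beta(T)$ for all $\mathbf z\in\mathcal Z$ and $T\ge2$.*

*Proof.* If $m\ge n-1$, take $\xi_i=\zeta_i-\delta/2$ for $1\le i\le n-1$. On $[\xi_i,\xi_i+\delta]$, the function $\varphi$ rises by at least $(\delta/2)^{\beta_i}/\Lambda\ge\delta^\beta/(2\Lambda)$. If $m<n-1$, take $\xi_i=x^*(\mathbf y)+i\kappa/(2n)$, where it rises by at least $\delta/\Lambda$.

In both cases the test points are separated from one another, and from the ends of $x(\mathcal P;\mathbf y)$, by a constant. The class is therefore steep for a small constant $\lambda$, and Lemma 3.8 applies. □

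## 5. Rates of Regret in the Examples

### 5.1 The Top Decile

All classes in Example 2.1 have the same optimal prices and the same revenue curves near those prices. Table 1 evaluates $\mathcal I(T)$ for several of them. Since $G\le3/4$ on $\mathcal X$, the increments of $\varphi$ are comparable to those of $\sqrt G$.

| $G(1-u)$ for $0<u\le1/10$ | Order of $\omega(u)^{-2}$ | Order of $R^*(T)$ |
|---|---|---|
| $(10u)^\gamma/10$, with $\gamma\ge2$ | $u^{-2}$ | $\sqrt T$ |
| $(10u)^\gamma/10$, with $0<\gamma<2$ | $u^{-\gamma}$ | $T^{\gamma/(2+\gamma)}$ |
| $u$ (linear demand) | $u^{-1}$ | $T^{1/3}$ |
| $(\log_{10}(1/u))^{-s}/10$, with $s>0$ | $(\log(2/u))^s$ | $(\log T)^{1+s}$ |
| $1/10$ (an atom) | $1$ | $\log T$ |

Table 1: Minimax regret in Example 2.1.

### 5.2 Price-Insensitive Customers

In Example 2.2, we have $\omega(u)\asymp\sqrt{\epsilon+u}-\sqrt\epsilon$, so $\omega(u)^{-2}\asymp u^{-1}+\epsilon u^{-2}$. The constants in Section 3 are uniform in $\epsilon$, and hence
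$$R^*(T)\asymp T^{1/3}+\sqrt{\epsilon T}\qquad\text{for all }T\ge1\text{ and }0\le\epsilon\le1/20.$$
Thus, even when purchase probabilities are confined to $[\epsilon,1-\epsilon]$, the square-root term takes over only at horizons of order $\epsilon^{-3}$.

### 5.3 Polynomial Demand

In Example 2.3 with $\mathcal P=[0,2]$, there are two singularities of order $1/2$, where demand reaches one and zero. The minimax regret is $\Theta(T^{1/3})$ for linear and quadratic demand, and $\Theta(\sqrt T)$ for every higher degree.

With $\mathcal P=[5/8,2]$, only the choke price remains feasible, and quadratic demand has regret $\Theta(\sqrt T)$. In this example, the seller facing quadratic demand needs access both to prices at which almost nobody buys and to prices at which almost everybody does.

### 5.4 A Family with an Uninformative Price

Broder and Rusmevichientong prove their $\Omega(\sqrt T)$ bound for $d(p;z)=1/2+z-zp$, with $z\in[1/3,1]$ and $\mathcal P=[3/4,5/4]$.

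**Proposition 5.1.** *For $d(p;z)=(1/2+z-zp)^+$, with $z\in[1/3,1]$ and $\mathcal P=[2/3,3]$, we have $R^*(T)=\Theta(T^{1/3})$.*

*Proof.* Take $G=G_{lin}$ and $x=1/2-z+zp$, so that $\mathcal Z$ is a segment in $\mathbb R^2$. Assumption 1 holds with $\kappa=1/12$, and $\omega(u)\asymp\sqrt u$. Theorem 3.6 gives the upper bound.

For the lower bound, compare $z=1/2$ with $z'=1/2+u$, where $u=T^{-1/3}/4$. Their optimal prices differ by at least $cu$, so the two instantaneous regrets sum to at least $cu^2$. Their indices differ by $u|p-1|$, and $p^*(1/2)=1$.

The squared difference of the values of $\varphi$ is at most $Cu^2(p-1)^2$ for $p\le4/3$, and at most $Cu$ otherwise. In both cases it is at most $Cu\,g(p;1/2)$. Lemma 3.4 applies with $a=cu^2$ and $w=c/u$. □

## 6. Conclusion

We determined the order of the minimax regret for location-scale demand of known shape, assuming regularity only near the optimal price and the ends of the pricing interval. We did the same for polynomial indices with isolated singularities. Prices that earn almost nothing can be the best places to experiment, and excluding them can change the exponent of the regret.

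The gains rely on knowing the shape at those prices, and we have not tried to make the constants of the policy practical. It would be interesting to learn how much of the gain survives when the shape is only partly known, and to find a formula for $n\ge3$ that allows singularities to accumulate.

## A. Proofs from Section 3.1

Lemmas 3.4 and 3.5 bound the regret averaged over a prior. By conditioning on the policy's randomization, we may assume in their proofs that the policy is deterministic. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

### A.1 Proof of Lemma 3.3

The right side of (3) is a polynomial in $p$ of degree at most $n-1$, with coefficients that are Lipschitz in $\mathbf z(\theta)$. Thus (3) is an ordinary differential equation for $\mathbf z(\theta)$. For small $\eta$, it has a solution on $[0,1]$ that stays in the interior of $\mathcal Z$, within $C\eta$ of $\mathbf z^\circ$. Fix $\eta$ so small that, for all $\theta$ and $p\in\mathcal P$,
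$$|p_\theta^*-p_0^*|\le\frac\kappa{8\Lambda},\qquad\left|\frac{\partial x_\theta(p)}{\partial\theta}\right|\le\frac\kappa4.$$
Call $p$ near if $|p-p_0^*|\le\kappa/(4\Lambda)$, and far otherwise.

At $p=p_\theta^*$, Assumption 1 gives $\partial_pr=0$ and $2/\Lambda\le-\partial_p^2r\le2\Lambda$. By (3), at the same point,
$$\partial_p\partial_\theta r=\eta\,p_\theta^*\,G'(x_\theta(p_\theta^*))\prod_i(p_\theta^*-q_i).$$
Each factor is bounded away from zero. Indeed, Assumption 1(a) and (c) give $p_\theta^*\ge\kappa/\Lambda$. Also $|G'|=\varphi'\sin2\varphi$, and $\varphi\in[\kappa/\Lambda,\pi/2-\kappa/\Lambda]$ at the optimal index. By the implicit function theorem, $p_\theta^*$ is continuously differentiable, with derivative at least $c$ in absolute value. It is therefore monotone, and (H1) holds.

For near $p$, the index $x_\theta(p)$ stays within $\kappa/2$ of $x^*(\mathbf z^\circ)$. There $G$ is $\Lambda$-Lipschitz and bounded away from zero and one. By (3) and the monotonicity of $p_\theta^*$,
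$$|d_\theta(p)-d_{\theta'}(p)|\le C|\theta-\theta'|\max\{|p-p_\theta^*|,\ |p-p_{\theta'}^*|\}.$$
Assumption 1(b) now gives (H2).

For far $p$, the difference $p-p_\theta^*$ has constant sign and absolute value at least $\kappa/(8\Lambda)$. Hence $g_\theta(p)\ge c$, and $x_\theta(p)$ is monotone in $\theta$. This is (H3). □

### A.2 Proof of Lemma 3.4

Put equal prior weights on $\mathbf z$ and $\mathbf z'$. Let $R$ be the average regret, and let $\mu_t$ be the posterior probability of $\mathbf z$ given $\mathcal F_t$.

Condition on $\mathcal F_{t-1}$ and write $\mu=\mu_{t-1}$. Let $q,q'$ be the two purchase probabilities at $P_t$, let $g,g'$ be the two instantaneous regrets, and put $\tilde q=\mu q+(1-\mu)q'$. Bayes' rule gives
$$\operatorname{Var}(\mu_t\mid\mathcal F_{t-1})=\frac{\mu^2(1-\mu)^2(q-q')^2}{\tilde q(1-\tilde q)},$$
read as zero when the numerator vanishes.

The number $\tilde q$ is a convex combination of $\bar q=(q+q')/2$ and one of $q,q'$, with weight $2\min\{\mu,1-\mu\}$ on $\bar q$. By concavity, $\tilde q(1-\tilde q)\ge2\mu(1-\mu)\bar q(1-\bar q)$. Lemma 2.4(a) and the hypothesis then give
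$$\operatorname{Var}(\mu_t\mid\mathcal F_{t-1})\le\frac2w\,\mu(1-\mu)(g+g')\le\frac2w\big(\mu g+(1-\mu)g'\big).$$
Since $(\mu_t)$ is a martingale, summing yields $\mathbb E[\mu_t(1-\mu_t)]\ge1/4-2R/w$ for all $t\le T$.

The conditional regret in each period is at least $a\mu(1-\mu)$. Therefore $R\ge Ta(1/4-2R/w)$, so either $R\ge w/16$ or $R\ge Ta/8$. □

### A.3 Proof of Lemma 3.5

Write $S=S(T)$. Conditions (H1)–(H4) and the inequality $w_K\le4^K$ allow us to apply Lemma 3.4 to $\mathbf z(0)$ and $\mathbf z(2^{-K})$, with $a=c4^{-K}$ and $w=cw_K$. By (1), this gives $R^*(T)\ge cw_K$. We may therefore assume that $S\ge Aw_K$, where $A\ge2$ is a large constant.

Let the true parameter be $\mathbf z(U)$, with $U$ uniform on $[0,1)$. Let $R$ be the average regret, and let $N$ be the number of periods $t\le T$ with a far price. By (H3), $\mathbb E[N]\le CR$. We suppose that $R\le\epsilon S$, for a small constant $\epsilon\le1$, and derive a contradiction. The constants $C$ below do not depend on $A$, on $\epsilon$, or on the constant $\alpha$ of Step 3.

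**Step 1: Blocks of scales.** For $j\ge0$, define
$$v_j=2^{-j}w_K,\quad s_j=S/v_j,\quad B_j=\{k\le K:v_j/2<w_k\le v_j\},\quad\ell_j=\lfloor|B_j|/4\rfloor.$$
Each block $B_j$ consists of consecutive integers, and larger $j$ corresponds to coarser scales. Also $s_j=2^js_0$ and $s_0\ge A$.

Call $j$ *long* if $2^{\ell_j}\ge s_j^2$. Any other block has at most $11\log_2s_j$ elements. For large $A$, these other blocks contribute at most $11S\sum_j(\log_2s_j)/s_j\le S/2$ to $S$. A long block has at most $8\ell_j$ elements, so
$$\sum_{j\text{ long}}\ell_jv_j\ge S/16.\tag{5}$$

From now on, $j$ and $h$ denote long blocks. Put $a_j=\min B_j+\ell_j$ and $b_j=a_j+2\ell_j$. Both belong to $B_j$. Let $I_j\supset I_j'$ be the half-open dyadic intervals containing $U$ of lengths $2^{-a_j}$ and $2^{-b_j}$. If $h>j$, then $I_j\subset I_h'$.

Let $Q_j(t)$ be the posterior probability of the realized interval $I_j'$, given $\mathcal F_t$ and $I_j$. Thus $Q_j(0)=4^{-\ell_j}$. Let $\sigma_j$ be the first $t\le T$ with $Q_j(t)\ge2^{-\ell_j}$, and set $\sigma_j=\infty$ if there is none. For any nonnegative $\mathcal F_t$-measurable function $F$ of intervals, the definition of $Q_j$ gives
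$$\mathbb E\big[F(I_j')\,\mathbf 1[Q_j(t)<2^{-\ell_j}]\ \big|\ \mathcal F_t,I_j\big]\le2^{-\ell_j}\sum_{I'}F(I'),\tag{6}$$
where the sum runs over the dyadic subintervals of $I_j$ of length $2^{-b_j}$.

**Step 2: Each long block is likely to be learned.** Some period $t\le T$ has expected regret at most $\epsilon S/T$. Let $\hat U$ minimize $|p_\theta^*-P_t|$ over $\theta$. By (H1), Assumption 1(b) and (1),
$$\mathbb E(\hat U-U)^2\le C\epsilon S/T\le C\epsilon s_04^{-K}.$$
For small $\epsilon$, we thus have $|\hat U-U|\le\sqrt{s_j}\,2^{-b_j}$ with probability at least $7/8$. On this event, $I_j'$ belongs to an $\mathcal F_T$-measurable list of at most $2\sqrt{s_j}+2$ intervals. Applying (6) at time $T$ to the indicator of this list gives, for large $A$,
$$\Pr\{\sigma_j=\infty\}\le\frac18+\frac{2\sqrt{s_j}+2}{s_j^2}\le\frac14.\tag{7}$$

**Step 3: Each long block needs its own experiments.** Let $\tau_j=\max_{h>j}\sigma_h$, where an empty maximum is zero. Let $N_j=\lceil\alpha\ell_jv_j\rceil$, for a small constant $\alpha$. Let $\rho_j$ be the period of the $N_j$-th far price after $\tau_j$, or $T$ if there is no such period up to $T$.

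Since $I_j$ determines $I_h$ and $I_h'$ for all $h>j$, both $\tau_j$ and $\rho_j$ are stopping times for $\mathcal G_t=\mathcal F_t\vee\sigma(I_j)$. We claim that
$$\Pr\{\sigma_j\le\rho_j\}\le1/4.\tag{8}$$

Let $M_t=\log(Q_j(t)/Q_j(0))$. By Bayes' rule,
$$M_t-M_{t-1}=\log\frac{\Pr(Y_t\mid\mathcal F_{t-1},I_j')}{\Pr(Y_t\mid\mathcal F_{t-1},I_j)}.$$
Hence $M_t$ is a submartingale, and $e^{-M_t}$ a supermartingale, for the filtration $\mathcal F_t\vee\sigma(I_j')$. Given $\mathcal G_{t-1}$, the mean of this increment is the mutual information of $I_j'$ and $Y_t$. It is at most the mutual information $\iota_t$ of $U$ and $Y_t$ under the same conditional law. Therefore
$$\mathbb E[M_{\rho_j}]\le\mathbb E\sum_{t\le\rho_j}\iota_t.$$
We divide the sum into three parts.

*Near prices.* Let $U'$ be a conditionally independent copy of $U$ given $\mathcal G_{t-1}$. By convexity, $\iota_t$ is at most the expected KL divergence between the Bernoulli laws with means $d_U(P_t)$ and $d_{U'}(P_t)$. We bound this divergence by the $\chi^2$ divergence and use (H2), together with $|U-U'|\le2^{-a_j}$. This gives
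$$\iota_t\le C4^{-a_j}\,\mathbb E[g_U(P_t)\mid\mathcal G_{t-1}].$$
Since $w_k\le4^k$, we have $4^{-a_j}\le2\cdot4^{-\ell_j}/v_j$. Near prices thus contribute at most $Cs_j4^{-\ell_j}\le C$.

*Far prices after $\tau_j$.* Let $\operatorname{osc}_t(I)$ be the oscillation of $\theta\mapsto\varphi(x_\theta(P_t))$ on $I$. For a far price, Lemma 2.4(b) and (H4) give
$$\iota_t\le\operatorname{osc}_t(I_j)^2\le C/v_j.$$
There are at most $N_j$ such periods up to $\rho_j$. Since $v_j\ge1$, they contribute at most $C(\alpha\ell_j+1)$.

*Far prices up to $\tau_j$.* If $t\le\tau_j$, then $Q_h(t-1)<2^{-\ell_h}$ for some $h>j$. Since $I_j\subset I_h'$,
$$\iota_t\le\sum_{h>j}\operatorname{osc}_t(I_h')^2\,\mathbf 1[Q_h(t-1)<2^{-\ell_h}].$$
By the monotonicity in (H3), the oscillations on the subintervals of $I_h$ sum to at most $\operatorname{osc}_t(I_h)$. Their squares therefore sum to at most $C/v_h$. Whether $P_t$ is far is determined by $\mathcal F_{t-1}$. Applying (6) and summing over $t$, we bound this part by
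$$C\,\mathbb E[N]\sum_h\frac{2^{-\ell_h}}{v_h}\le C\sum_h\frac1{s_h}\le C.$$

Together, the three parts give $\mathbb E[M_{\rho_j}]\le C+C\alpha\ell_j$. The negative part of $M_{\rho_j}$ has mean at most $\mathbb E[e^{-M_{\rho_j}}]\le1$. Doob's maximal inequality now yields
$$\Pr\{\sigma_j\le\rho_j\}=\Pr\Big\{\max_{t\le\rho_j}M_t\ge\ell_j\log2\Big\}\le\frac{C+C\alpha\ell_j}{\ell_j\log2}.$$
Since $\ell_j\ge2\log_2A$, choosing $\alpha$ small and $A$ large proves (8).

**Step 4: Adding the blocks.** By (7) and (8), the event $\rho_j<\sigma_j\le T$ has probability at least $1/2$. On this event, the time interval $(\tau_j,\sigma_j]$ contains at least $N_j$ far prices. These time intervals are disjoint, because $\sigma_h\le\tau_j$ for $h>j$. By (5),
$$\mathbb E[N]\ge\tfrac12\sum_jN_j\ge\alpha S/32.$$
For small $\epsilon$, this contradicts $\mathbb E[N]\le C\epsilon S$. □

## B. Proof of Lemma 3.7

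The ratio $u_k/\delta_k$ does not depend on $k$, so the number of candidates is bounded by a constant.

(a) The exploration phase has at most $Cw_k$ periods, each with bounded regret. An exploitation price for a candidate $\mathbf y$ is within $2\Lambda\delta_k$ of $p^*(\mathbf y)$, and $\|\mathbf y-\mathbf z\|\le(1+e)u_k$. By Assumption 1(b), its regret is at most $C4^{-k}\bar e^2$. There are at most $C4^kw_k$ such periods.

(b) Write $\delta=\delta_k$. For a test at $\xi$, let $h=\varphi(\xi+\delta)-\varphi(\xi)$. Call the test *accurate* if $|\hat\varphi^\pm-\varphi(x(q^\pm;\mathbf z))|<h/2$ for both signs.

In exploration, $h^2\ge\lambda^2/w_{k+j_0}\ge c/w_k$. In exploitation, $h^2\ge\delta^2/\Lambda^2\ge c4^{-k}$. By Lemma 2.4(c), each test is inaccurate with probability at most $4\exp(-c\Gamma)$. We choose $\Gamma$ so that all tests in the cycle are accurate with probability at least $599/600$, and work on this event.

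If $e\le1$, then some candidate $\mathbf y$ is within $\delta/L$ of $\mathbf z$. In each of its tests, $x(q^-;\mathbf z)\le\xi$ and $x(q^+;\mathbf z)\ge\xi+\delta$. By monotonicity of $\varphi$ and accuracy, it passes.

Conversely, suppose that $\mathbf y$ passes at $\xi$. Accuracy gives $\varphi(x(q^-;\mathbf z))<\varphi(\xi+\delta)$ and $\varphi(x(q^+;\mathbf z))>\varphi(\xi)$. By monotonicity, the polynomial $\Delta(p)=x(p;\mathbf z-\mathbf y)$ satisfies
$$\Delta(q^-)<2\delta,\qquad\Delta(q^+)>-2\delta.$$
By continuity, $|\Delta|\le2\delta$ at some price in $[q^-,q^+]$.

If $\mathbf y$ passes all $n$ tests, we obtain $n$ such prices. They are at least $(\lambda-3\delta)/\Lambda\ge\lambda/(2\Lambda)$ apart. Then (4) gives $\|\mathbf z-\mathbf y\|\le2B\delta\le u_{k+1}$. □

## C. Proof of Lemma 2.4

(a) The function $|f'(q)|=1/(2\sqrt{q(1-q)})$ is convex. By Jensen's inequality, $|f(q)-f(q')|\ge|q-q'|\,|f'(\bar q)|$ whenever $q\ne q'$.

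(b) Let $q_-$ and $q_+$ be the infimum and supremum of $q(U)$, and let $\bar q$ be their midpoint. We may assume that they differ. The mutual information is at most the expected KL divergence from Bernoulli$(q(U))$ to Bernoulli$(\bar q)$. Bounding this by the $\chi^2$ divergence gives $(q_+-q_-)^2/(4\bar q(1-\bar q))$, which is at most $h^2$ by (a).

(c) By Jensen's inequality, the KL divergence between Bernoulli laws with means $q'$ and $q$ is at least
$$-2\log\Big(\sqrt{qq'}+\sqrt{(1-q)(1-q')}\Big)=-2\log\cos(f(q')-f(q))\ge(f(q')-f(q))^2.$$
The Chernoff bound, applied to each tail, proves the claim. □
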